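# Sharp bounds for stable estimators and confidence intervals in Gaussian linear models in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one Gaussian observation in a Hilbert space, with mean in a closed subspace and covariance operator known up to scale. We assume that the subspace is invariant under the covariance operator and that the residual covariance has infinite rank. The noise level can then be recovered exactly, but not continuously. As $L\to\infty$, we determine the minimax risk of $L$-Lipschitz estimators for the noise level, and the least excess length of confidence intervals for a functional of the mean whose length is $L$-Lipschitz. We also determine the least excess length of arbitrary intervals that remain valid under perturbations of vanishing size. The constants are sharp, and no decay condition on the eigenvalues is needed. The bounds are attained by means of a $K$-functional. Quadratic estimators asymptotically lose a factor of at most $4$ in risk. This factor cannot be improved, and for Wiener noise and a subspace spanned by finitely many eigenvectors the loss is $\pi^2/6$.

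*Keywords:* Gaussian linear model, Hilbert space, stability, minimax risk, confidence interval, $K$-functional.

## 1. Introduction

This paper is concerned with the unknown noise level in the linear model of Tappe [13]. We observe
$$Y=\zeta+\sigma\epsilon,\qquad \epsilon\sim \mathrm N(0,Q),\tag{1.1}$$
in a separable Hilbert space $H$. The mean $\zeta$ belongs to a closed $Q$-invariant subspace $U$, and $\sigma>0$. In [13] the variance is estimated by quadratic forms, and confidence intervals for $\langle b,\zeta\rangle$ are built from the norm of the residual.

Suppose that $Q$ has infinitely many positive eigenvalues $\lambda_k$ on $U^\perp$, with orthonormal eigenvectors $e_k$. It is classical, and follows from the law of large numbers, that
$$\sigma^2=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\frac{\langle Y,e_k\rangle^2}{\lambda_k}\quad\text{almost surely.}$$
Formally, then, $\sigma$ can be treated as known. However, no continuous estimator is exact, because for $\zeta=0$ the support of $Y$ does not depend on $\sigma$. The procedures of [13], in contrast, are Lipschitz continuous, so that a small error in recording $Y$ does little harm. We ask how far they can be improved without giving up this property.

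The answer is expressed by the function
$$v(L):=\inf\Big\{\sum_k a_k^2:\ a_k\ge0,\ \sum_k a_k=1,\ \sum_k\frac{a_k^2}{\lambda_k}\le L^2\Big\}.\tag{1.2}$$
Let $z$ be the $(1-\alpha/2)$-quantile of $\mathrm N(0,1)$. Under the assumptions above, and for fixed $Q$, $U$ and $\alpha$, we prove the following.

- The minimax relative squared error of $L$-Lipschitz estimators for $\sigma$ is asymptotic to $v(L)/2$ as $L\to\infty$ (Theorem 4.2).
- The shortest confidence interval with $L$-Lipschitz normalized length is longer than the interval for known variance by the factor $1+(1+o(1))z^2v(L)/4$ (Theorem 6.3). Here length means expected length, maximized over $\zeta$. Thus $1/v(L)$ acts as the number of degrees of freedom that can be used in a stable way.
- If continuity is dropped, but coverage is required under all perturbations of $Y$ of norm at most $\delta\sigma$, then the least excess length is asymptotic to $\inf_L\{z^2v(L)/4+\delta L\}$ as $\delta\to0$ (Theorem 7.1).
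- Square roots of quadratic forms of the residual, the type of estimator used in [13], are in general not optimal. They asymptotically lose a factor of at most $4$ in risk, and $4$ is best possible (Section 5).

For Wiener noise and $U$ spanned by finitely many eigenvectors, the first three quantities are asymptotic to $1/(2L^2)$, $z^2/(4L^2)$ and $3(z\delta/4)^{2/3}$, and the loss factor is $\pi^2/6$. We do not determine the exact optimum for fixed $L$ or $\delta$.

Two lines of earlier work are close to ours. Müller [11] showed that consistent estimators for the scale of a Gaussian process are fragile, and derived quadratic estimators that balance variance against bias under contamination. Lazarus, Lewis and Stock [9] found a size-power frontier for kernel and series tests, and Dou [5] derived optimal tests under a bound on persistence. These papers vary the covariance structure, whereas we perturb the observation itself.

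Secondly, García Trillos, Jaffe and Sen [6] developed a Cramér–Rao theory for the mean squared gradient of unbiased estimators based on samples in $\mathbb R^d$. Jaffe, Yang, García Trillos and Sen [7] obtained the trade-off between this quantity and the variance. Our lower bounds use the idea behind [7], which is to split a change of the parameter into a reweighting and a transport. The derivative bound in the proof of Proposition 4.1 is an inequality of their kind. Other notions of stability and perturbation are treated in [3, 4], and bounds on expected length by Neyman–Pearson arguments go back to Pratt [12].

Three difficulties remain in our setting. The worst-case gradient of a quadratic estimator can be much larger than its typical gradient, so a different estimator is needed to reach (1.2). For confidence intervals the effect is of second order, and it has to be bounded over all procedures, with a nuisance parameter that may be infinite dimensional. Finally, the eigenvalues may be so irregular that $v$ changes abruptly.

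Section 2 fixes the model and describes $v$. Section 3 constructs the estimator, Section 4 proves its optimality, and Section 5 compares it with quadratic estimators. Sections 6 and 7 treat confidence intervals. Auxiliary results on Gaussian variables and on the normal distribution function are collected in Appendices A and B.

## 2. The statistical model

In this section we state our assumptions and collect the properties of $v$. Let $Q$ be a nonnegative self-adjoint nuclear operator on $H$. Throughout the paper, $U$ is a closed $Q$-invariant subspace and $Q\Pi_{U^\perp}$ has infinite rank. We write $\vartheta=(\zeta,\sigma)\in U\times(0,\infty)$ for the parameter of (1.1). The noise splits into the independent parts
$$\epsilon_0:=\Pi_U\epsilon,\qquad \xi:=\Pi_{U^\perp}\epsilon=\sum_{k\ge1}\sqrt{\lambda_k}\,\beta_ke_k,$$
where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $\beta_k$ are independent standard normal variables.

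A measurable function $f:H\to\mathbb R$ is called *$L$-stable* if
$$|f(y+x)-f(y)|\le L\|x\|\qquad\text{for all }y\in H,\ x\in U^\perp.$$
Our lower bounds need only this condition, while the functions we construct are $L$-Lipschitz on all of $H$. Hence the results hold for both classes.

We write $\|\cdot\|_2$ for the $L^2$-norm of a random variable, $|a|$ for the $\ell^2$-norm of a sequence, and $\sim$ between positive quantities whose ratio tends to one. A sequence satisfying the constraints in (1.2) is called *feasible for $L$*, and $\inf\emptyset=\infty$. For $t>0$ we set
$$w_k:=\frac{\lambda_k}{\lambda_k+t},\qquad N:=\sum_kw_k,\qquad M:=\sum_kw_k^2,\qquad L_t:=\frac1N\sqrt{\frac{N-M}{t}}.$$

**2.1. Lemma.** *The function $v$ has the following properties.*

*(a) The infimum $v(L_t)$ is attained at $a_k=w_k/N$, and $v(L_t)=M/N^2\le1/N$.*

*(b) We have $M\to\infty$ and $L_t\to\infty$ as $t\to0$. Every sufficiently large $L$ equals $L_t$ for some $t=t(L)$, where $t(L)\to0$ as $L\to\infty$. In particular, $v>0$ and $v(L)\to0$.*

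*(c) For each $B>0$ we have $v\big((1-B\sqrt{v(L)})L\big)\sim v(L)$ as $L\to\infty$.*

*Proof.* (a) Since $w_k^2/\lambda_k=w_k(1-w_k)/t$, the sequence $w/N$ is feasible for $L_t$. For any feasible $a$, the Cauchy–Schwarz inequality gives
$$1\le N\sum_k\frac{a_k^2}{w_k}\le N\big(|a|^2+tL_t^2\big),$$
that is, $|a|^2\ge M/N^2$.

(b) The first claim holds because $w_k\to1$ for every $k$. Applying the Cauchy–Schwarz inequality to $a=w/N$, we get for each $n$
$$1\le\sqrt{n/N}+L_t\Big(\sum_{k>n}\lambda_k\Big)^{1/2}.$$
Hence $L_t\to\infty$. The remaining claims follow because $t\mapsto L_t$ is continuous and $v$ is nonincreasing.

(c) Let $a$ be optimal for $L$, and put $v=v(L)$ and $\gamma=2B\sqrt v$. Let $u$ be the uniform probability vector on $\{1,\dots,n\}$. For large $L$ we have $\gamma\le1$, and $u$ is feasible for $L/2$. Then $(1-\gamma)a+\gamma u$ is feasible for $(1-\gamma/2)L$, and its norm is at most $\sqrt v\,(1+2B/\sqrt n)$. Since $n$ is arbitrary and $v$ is nonincreasing, the claim follows. ∎

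**2.2. Example (Wiener process).** Let $Q$ be the covariance operator of the Wiener process in $L^2([0,1])$, and let $U$ be spanned by finitely many eigenvectors. The $\lambda_k$ are the numbers $\pi^{-2}(j-\frac12)^{-2}$, $j\in\mathbb N$, with finitely many omitted. Hence
$$N\le\frac{\tanh(t^{-1/2})}{2\sqrt t}\le\frac1{2\sqrt t}.\tag{2.1}$$
Comparison with integrals gives $N\sim1/(2\sqrt t)$ and $M\sim1/(4\sqrt t)$ as $t\to0$. Therefore
$$v(L)\sim L^{-2}.$$
The bound $v(L)\ge L^{-2}$ is Landau's form of Carlson's inequality; see [8]. The same asymptotics and the bound $N\le 1/(2\sqrt t)$ hold for the Brownian bridge.

## 3. A stable estimator for the noise level

In this section we construct the estimator on which all upper bounds are based. For $\ell,r>0$ let
$$K_{\ell,r}(y):=\sup\big\{\langle u,y\rangle:\ u\in U^\perp,\ \|u\|\le\ell,\ \langle Qu,u\rangle\le r^2\big\}.$$
This is an $\ell$-Lipschitz seminorm on $H$ that vanishes on $U$.

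**3.1. Remark.** With $x=\Pi_{U^\perp}y$, convex duality gives
$$K_{\ell,r}(y)=\inf_{h\in H}\big(\ell\|x-Q^{1/2}h\|+r\|h\|\big)=\inf_{t>0}\sqrt{(r^2+t\ell^2)\langle(Q+t)^{-1}x,x\rangle}.$$
So $K_{\ell,r}$ is Peetre's $K$-functional [1] of the residual, taken between $H$ and the Cameron–Martin space. For $r\ge\ell\sqrt{\lambda_1}$ it equals $\ell\|x\|$, a multiple of the statistic used in [13]. These formulas are not needed below.

The mean of $K_{\ell,r}(\xi)$ is a localized Gaussian width of an ellipsoid, whose order of magnitude is well known [10]. We need a lower bound with a small additive error.

**3.2. Proposition.** *Let $K:=K_{\ell,r}(\xi)$.*

*(a) We have $\operatorname{Var}K\le r^2/2$ and $\mathbb E|K-\mathbb EK|^3\le Cr^3$, with an absolute constant $C$.*

*(b) If some sequence $a$ with $|a|\le r$ is feasible for $\ell$, then $\mathbb EK\ge1-128r$.*

*Proof.* (a) The function $F_n(x):=K_{\ell,r}(\sum_{k\le n}\sqrt{\lambda_k}x_ke_k)$ on $\mathbb R^n$ is even and $r$-Lipschitz. Its Hermite expansion has no terms of degree one, so
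$$\operatorname{Var}F_n\le\tfrac12\mathbb E|\nabla F_n|^2\le r^2/2.$$
The bound on the third moment follows from Gaussian concentration (A.1). Both bounds pass to the limit, because $F_n(\beta_1,\dots,\beta_n)\to K$ in $L^3$.

(b) Consider the random vector $u:=\sum_ka_k\lambda_k^{-1/2}\beta_ke_k$ and the events
$$\Omega_1:=\Big\{\sum_k\frac{a_k^2}{\lambda_k}(\beta_k^2-1)\le0\Big\},\qquad\Omega_2:=\Big\{\sum_ka_k^2(\beta_k^2-1)\le0\Big\}.$$
By Lemma A.1 each has probability at least $1/60$. Both are decreasing in the independent variables $\beta_k^2$, so Harris' inequality gives $\mathbb P(\Omega_1\cap\Omega_2)\ge60^{-2}$.

On this intersection we have $\|u\|\le\ell$ and $\langle Qu,u\rangle\le r^2$, and hence
$$T:=K-\langle u,\xi\rangle=K-\sum_ka_k\beta_k^2\ge0.$$
The variable $T$ has mean $\mathbb EK-1$ and standard deviation at most $r/\sqrt2+\sqrt2\,r$. Chebyshev's inequality now yields $1-\mathbb EK\le60\cdot3r/\sqrt2\le128r$. ∎

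**3.3. Corollary.** *For all sufficiently large $L$ there is a seminorm $f_L$ on $H$, vanishing on $U$, with the following properties, where $v=v(L)$. Its Lipschitz constant is at most $(1-\sqrt v)L$, and*
$$\mathbb Ef_L(\xi)=1,\qquad\operatorname{Var}f_L(\xi)\le(1+o(1))\frac v2,\qquad\mathbb E|f_L(\xi)-1|^3=O(v^{3/2}).$$

*Proof.* Take $\ell:=(1-200\sqrt v)L$ and $r^2:=v(\ell)$, and put $f_L:=K_{\ell,r}/\mathbb EK_{\ell,r}(\xi)$. By Lemma 2.1 the infimum $v(\ell)$ is attained, and $r^2\sim v$. The moment bounds follow from Proposition 3.2. For large $L$ the Lipschitz constant is at most $\ell/(1-129\sqrt v)\le(1-\sqrt v)L$. ∎

Since $f_L(Y)=\sigma f_L(\xi)$, the estimator $f_L(Y)$ is unbiased for $\sigma$.

## 4. Lower bounds for the risk

In this section we show that $f_L$ is asymptotically minimax among all $L$-stable estimators, biased or not. We define
$$R[f]:=\sup_\vartheta\mathbb E_\vartheta\big(f(Y)/\sigma-1\big)^2,\qquad \mathcal R(L):=\inf\{R[f]: f\text{ is }L\text{-stable}\}.$$

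**4.1. Proposition.** *Let $f$ be $L$-stable with $R:=R[f]<\infty$. Then for every $t>0$*
$$1-\sqrt R\le\sqrt{2MR}+L\sqrt{t(N-M)}.\tag{4.1}$$

*Proof.* We first remove the nuisance parameter. Since $f(\epsilon)$ is integrable and $f$ is $L$-stable, $g(x):=\mathbb Ef(\epsilon_0+x)$ is a well-defined $L$-Lipschitz function on $U^\perp$. For $\sigma\in(0,1]$, draw $\zeta$ from $\mathrm N(0,(1-\sigma^2)Q\Pi_U)$, independently of $\epsilon$. Then $Y$ has the law of $\epsilon_0+\sigma\xi$, and Jensen's inequality gives
$$\|g(\sigma\xi)-\sigma\|_2\le\sigma\sqrt R.$$
Thus the Lipschitz function $\mu(\sigma):=\mathbb Eg(\sigma\xi)$ satisfies $\mu(0)=0$ and $\mu(1)\ge1-\sqrt R$.

Fix $\sigma\in(0,1)$, and for $s>0$ take $\xi^s$, $Z$ and $D$ from Lemma A.2. By part (c) of that lemma,
$$\mathbb Eg(\sigma(1+s)\xi)-\mathbb Eg(\sigma\xi^s)\le L\sigma s\sqrt{t(N-M)}.$$
As $s\to0$ we have $\|\xi^s-\xi\|=O(s)$ in $L^2$. Hence parts (a) and (b) give
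$$\mathbb Eg(\sigma\xi^s)-\mathbb Eg(\sigma\xi)=\mathbb E\big[(1-Z)(g(\sigma\xi^s)-\sigma)\big]\le\big(s\sqrt{2M}+o(s)\big)\big(\sigma\sqrt R+O(s)\big).$$
Add the two inequalities and divide by $\sigma s$. This shows that $\mu'(\sigma)$ is at most the right-hand side of (4.1) wherever it exists. Integration over $[0,1]$ finishes the proof. ∎

**4.2. Theorem.** *We have $\mathcal R(L)\sim v(L)/2$ as $L\to\infty$.*

*Proof.* The upper bound is Corollary 3.3. For the lower bound take $t=t(L)$. Then $L\sqrt{t(N-M)}=1-M/N$, and (4.1) becomes $(1+\sqrt{2M})\sqrt R\ge M/N$. Therefore
$$\mathcal R(L)\ge\frac{v(L)}2\Big(1+\frac1{\sqrt{2M}}\Big)^{-2},$$
and $M\to\infty$ by Lemma 2.1. ∎

**4.3. Example.** In Example 2.2 we obtain $\mathcal R(L)\sim1/(2L^2)$. There is also a simple bound for every $L$. By (4.1) and the Cauchy–Schwarz inequality, $1-\sqrt R\le\sqrt{N(2R+tL^2)}$. Using (2.1) and optimizing over $t$, we see that every $L$-stable estimator with risk $R\le1$ satisfies
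$$2RL^2\ge(1-\sqrt R)^4.$$

## 5. Quadratic estimators

In this section we consider the estimators $\|SY\|$, where $S$ is a bounded operator with $U\subset\ker S$. If $\operatorname{tr}(SQS^*)=1$, their squares are the unbiased estimators of [13, Prop. 7.2]. We allow any normalization. The Lipschitz constant is $\|S\|$, and we denote by $\mathcal R_{\rm q}(L)$ the infimum of the risk over $\|S\|\le L$. Furthermore, let
$$v_{\rm q}(L):=\inf\Big\{|a|^2:\ 0\le a_k\le L^2\lambda_k,\ \sum_ka_k=1\Big\}.\tag{5.1}$$

**5.1. Theorem.** *We have $v\le v_{\rm q}\le4v$, and $\mathcal R_{\rm q}(L)\sim v_{\rm q}(L)/2$ as $L\to\infty$. In particular,*
$$\limsup_{L\to\infty}\mathcal R_{\rm q}(L)/\mathcal R(L)\le4.$$

*Proof.* Every sequence allowed in (5.1) is feasible for $L$, so $v\le v_{\rm q}$. Conversely, let $a$ be feasible for $L$, and put $a_k':=\min\{2a_k,L^2\lambda_k\}$. Then
$$a_k'\ge2a_k-\frac{a_k^2}{L^2\lambda_k},$$
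so $\sum_ka_k'\ge1$. Dividing $a'$ by its sum gives $v_{\rm q}\le4v$.

Next, let $S$ satisfy $m:=(\mathbb E\|S\xi\|^2)^{1/2}>0$. Put $G:=\|S\xi\|/m$ and $W:=G^2-1$. Let $\omega$ be the squared Hilbert–Schmidt norm of the matrix $(\sqrt{\lambda_j\lambda_k}\langle Se_j,Se_k\rangle/m^2)_{j,k}$. After diagonalizing this matrix, Lemma A.1 applies to $W$, and $\mathbb EW^2=2\omega$. Since $|G-1-W/2|=(G-1)^2/2\le W^2/2$, we obtain
$$\|G-1\|_2=\sqrt{\omega/2}+O(\omega),\qquad\sqrt{\operatorname{Var}G}=\sqrt{\omega/2}+O(\omega).\tag{5.2}$$
Moreover,
$$\sqrt{2\omega/15}\le\mathbb E|W|\le2\|G-1\|_2.\tag{5.3}$$

For $a$ as in (5.1), define $Sy:=\sum_k\sqrt{a_k/\lambda_k}\langle y,e_k\rangle e_k$. Then $\|S\|\le L$, $m=1$ and $\omega=|a|^2$. So (5.2) gives $\mathcal R_{\rm q}(L)\le(1+o(1))v_{\rm q}(L)/2$.

For the converse, choose $S$ with $\|S\|\le L$ and risk $R\sim\mathcal R_{\rm q}(L)$. Then $R\to0$, $|m-1|\le\sqrt R$ and $\|G-1\|_2\le2\sqrt R/m$. By (5.3) we have $\omega\to0$, and by (5.2)
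$$R\ge m^2\operatorname{Var}G\sim\omega/2.$$
The diagonal entries $a_k:=\lambda_k\|Se_k\|^2/m^2$ sum to one and satisfy $|a|^2\le\omega$ and $a_k\le L^2\lambda_k(1-\sqrt R)^{-2}$. Let $u$ be uniform on $\{1,\dots,n\}$. Since $1-4\sqrt R\le(1-2\sqrt R)(1-\sqrt R)^2$ for small $R$, the sequence $(1-4\sqrt R)a+4\sqrt R\,u$ is allowed in (5.1) for all large $L$. Hence
$$\sqrt{v_{\rm q}(L)}\le\sqrt\omega+4\sqrt{R/n}.$$
As $n$ is arbitrary, $v_{\rm q}(L)\le(2+o(1))R$. The last assertion now follows from Theorem 4.2. ∎

**5.2. Example (Wiener process).** The minimizer in (5.1) is $a_k=\min\{c,L^2\lambda_k\}$, where $c$ makes the sum equal to one. In Example 2.2, define $n>0$ by $c=L^2/(\pi n)^2$. Then $n\to\infty$, and
$$1=\sum_ka_k\sim2cn,\qquad|a|^2\sim\tfrac43c^2n.$$
Hence $n\sim2L^2/\pi^2$ and $v_{\rm q}(L)\sim\pi^2/(6L^2)$. We conclude that
$$\mathcal R_{\rm q}(L)/\mathcal R(L)\to\pi^2/6.$$

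**5.3. Example (the factor 4 is sharp).** Suppose that the $\lambda_k$ consist of the numbers $(j!)^{-2}$ with multiplicity $j!$, for $j\in\mathbb N$. Put $T_j:=\sum_{i>j}1/i!$ and fix $h\in(0,1)$. Let $a$ spread mass $h$ uniformly over the $j$-th block, and let $a_k=(1-h)\lambda_k/T_j$ on all later blocks. This sequence is feasible for
$$L^2=h^2j!+(1-h)^2/T_j.$$
As $j\to\infty$ we have $L^2T_j\to(1-h)^2$ and $v(L)\le|a|^2\sim h^2/j!$.

A sequence allowed in (5.1) puts mass at most $L^2T_j$ on the later blocks. So it puts mass at least $h(2-h)-o(1)$ on the first $j$ blocks, which contain $(1+o(1))j!$ indices. Thus $v_{\rm q}(L)/v(L)\ge(2-h)^2-o(1)$. Letting $h\to0$ gives
$$\limsup_{L\to\infty}\mathcal R_{\rm q}(L)/\mathcal R(L)=4.$$

## 6. Confidence intervals with unknown variance

In this section we determine the least length of stable confidence intervals. Fix $\alpha\in(0,1)$ and $b\in H$ with $q:=\langle Qb,\Pi_Ub\rangle^{1/2}>0$. We write a random interval as
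$$I(Y)=c(Y)\pm zq\,f(Y),$$
with measurable functions $c:H\to\mathbb R$ and $f:H\to[0,\infty)$. It is a *confidence interval* if $\mathbb P_\vartheta(\langle b,\zeta\rangle\in I(Y))\ge1-\alpha$ for all $\vartheta$.

The interval for known variance [13, Thm. 6.1] has $f=\sigma$. Accordingly, we define the *excess length* at $\sigma$ by
$$\operatorname{exc}_\sigma(I):=\sup_{\zeta\in U}\frac{\mathbb E_{\zeta,\sigma}f(Y)}\sigma-1.$$
Let $\mathcal E(L)$ be its infimum over all confidence intervals with $L$-stable $f$. The center $c$ is unrestricted, and no equivariance is assumed. Passing from $I$ to $y\mapsto I(\sigma y)/\sigma$ preserves this class, so $\mathcal E(L)$ does not depend on $\sigma$.

The following lemma contains the lower bounds of this section and the next. Given $t>0$, we put
$$s:=\frac{z^2}{2N},\qquad v:=\frac M{N^2},$$
and take $\xi^s$, $Z$ and $D$ from Lemma A.2. Note that $s^2M=z^4v/4$.

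**6.1. Lemma.** *Let $t$ be so small that $s\le1$ and $s^2M\le1$. Let $X$ be a measurable function of $\xi$ with values in $U^\perp$, and let $p,d\ge0$. Suppose that*

*(i) $\mathbb P\big(\langle b,\zeta\rangle\in I(\zeta+(1+s)\epsilon_0+X)\big)\ge1-\alpha-p$ for all $\zeta\in U$;*

*(ii) $f(y+X)\le f(y+\xi^s)+dD$ for all $y\in U$.*

*Then, with a constant $C$ depending only on $\alpha$,*
$$\operatorname{exc}_1(I)\ge s-\frac{z^2v}4-d\sqrt{t(N-M)}-C(v^{3/2}+sv+p).$$

*Proof.* For $A>0$ draw $\zeta$ from $\mathrm N(0,A^2Q\Pi_U)$, independently of $\epsilon$, and put $V:=\zeta+(1+s)\epsilon_0$. Given $(V,\xi)$, the variable $\langle b,\zeta\rangle$ is normal with variance $q^2\sigma_A^2$, where
$$\sigma_A^2:=\frac{A^2(1+s)^2}{A^2+(1+s)^2}.$$
Among intervals of a given length, the centered one has the largest normal probability. With $\Psi$ from Appendix B and $F:=f(V+X)/\sigma_A$, condition (i) therefore gives $\mathbb E\Psi(F)\ge1-\alpha-p$. By Lemmas B.1(b) and A.2(b),
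$$\mathbb E[ZF]\ge1-\frac{z^2v}4-C(v^{3/2}+p).$$
On the other hand, $V$ is independent of $\xi$. So (ii) and Lemma A.2(a),(c) give
$$\sigma_A\mathbb E[ZF]\le\mathbb Ef(V+\xi)+d\sqrt{t(N-M)}.$$
The variable $V+\xi$ has the law of $Y$ when $\sigma=1$ and the mean is drawn from $\mathrm N(0,(A^2+(1+s)^2-1)Q\Pi_U)$. Hence $\mathbb Ef(V+\xi)\le1+\operatorname{exc}_1(I)$. Combine these bounds and let $A\to\infty$, so that $\sigma_A\to1+s$. ∎

For the upper bounds, note that $\beta_0:=\langle b,\epsilon_0\rangle/q$ is standard normal and independent of $\xi$.

**6.2. Lemma.** *Fix $\kappa>0$. For all sufficiently large $L$ and sufficiently small $d\ge0$, the number $\gamma:=d+(1+\kappa)z^2v(L)/4$ satisfies*
$$\mathbb P\big(|\beta_0|\le z((1+\gamma)f_L(\xi)-d)\big)\ge1-\alpha.$$

*Proof.* The probability is at least $\mathbb E\Psi(1+T)$, where $T:=(1+\gamma)(f_L(\xi)-1)+\gamma-d$. As $L\to\infty$ and $d\to0$, Corollary 3.3 gives
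$$\mathbb ET=(1+\kappa)\frac{z^2v(L)}4,\qquad\mathbb ET^2\le(1+o(1))\frac{v(L)}2,\qquad\mathbb E|T|^3=o(v(L)).$$
Now apply Lemma B.1(a). ∎

**6.3. Theorem.** *We have $\mathcal E(L)\sim z^2v(L)/4$ as $L\to\infty$.*

*Proof.* Take $\gamma$ from Lemma 6.2 with $d=0$. Then
$$\langle b,\Pi_UY\rangle\pm zq(1+\gamma)f_L(Y)\tag{6.1}$$
is a confidence interval with excess length $\gamma$. Since $\gamma=O(v(L))$, the Lipschitz constant of $(1+\gamma)f_L$ is at most $(1+\gamma)(1-\sqrt{v(L)})L\le L$ for large $L$. As $\kappa$ is arbitrary, this proves the upper bound.

Conversely, let $I$ be a confidence interval with $L$-stable $f$, and take $t=t(L)$, so that $v=v(L)$. Coverage at $\sigma=1+s$ gives condition (i) of Lemma 6.1 with $X=(1+s)\xi$ and $p=0$. Stability and Lemma A.2(c) give (ii) with $d=Ls$. Since
$$d\sqrt{t(N-M)}=s\Big(1-\frac MN\Big)=s-\frac{z^2v}2,$$
we obtain
$$\operatorname{exc}_1(I)\ge\frac{z^2v}4-C(v^{3/2}+sv).$$
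Both $s$ and $v$ tend to zero as $L\to\infty$. ∎

**6.4. Example.** In Example 2.2 we get $\mathcal E(L)\sim z^2/(4L^2)$. This agrees to leading order with the excess length $z^2/(4\nu)+O(\nu^{-2})$ of Student's interval with $\nu=L^2$ degrees of freedom. The interval of [13, Thm. 8.1] uses one degree of freedom in this model.

## 7. Confidence intervals for perturbed observations

In this section we drop the continuity assumption. We call $I$ *$\delta$-robust* if
$$\mathbb P_\vartheta\big(\langle b,\zeta\rangle\in I(Y+\eta)\big)\ge1-\alpha$$
for every $\vartheta$ and every $H$-valued measurable function $\eta$ of $Y$ with $\|\eta\|\le\delta\sigma$. The function $\eta$ may depend on $\vartheta$.

Let $\mathcal E_\delta$ be the infimum of $\operatorname{exc}_\sigma(I)$ over all $\delta$-robust intervals, where the length is still evaluated at the unperturbed observation. As before, it does not depend on $\sigma$.

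**7.1. Theorem.** *As $\delta\to0$ we have*
$$\mathcal E_\delta\sim\Delta(\delta):=\inf_{L>0}\Big\{\frac{z^2v(L)}4+\delta L\Big\}.$$

*Proof.* By Lemma 2.1 we have $0<\Delta(\delta)\to0$. Choose $L=L(\delta)$ attaining the infimum up to a factor $1+o(1)$. Then $v(L)\to0$, so that $L\to\infty$, and also $\delta L\to0$.

Fix $\kappa>0$, and consider the interval (6.1) with $\gamma$ from Lemma 6.2 and $d:=(1+\kappa)\delta L$. For $\|\eta\|\le\delta\sigma$ we have
$$|\langle b,\Pi_U(Y+\eta)-\zeta\rangle|\le\sigma(q|\beta_0|+\delta\|b\|),\qquad f_L(Y+\eta)\ge\sigma(f_L(\xi)-\delta L).$$
Since $\gamma\to0$ and $L\to\infty$, we eventually have $(1+\gamma)\delta L+\delta\|b\|/(zq)\le d$. Then the event in Lemma 6.2 implies coverage. Thus the interval is $\delta$-robust, and its excess length is $\gamma=(1+\kappa+o(1))\Delta(\delta)$. This proves the upper bound.

For the lower bound we choose $t$ such that, with $s=z^2/(2N)$,
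$$\delta=s\sqrt t\,\big(\sqrt{N-M}+\sqrt{\log N}\big).\tag{7.1}$$
For small $t$ the right-hand side is positive, continuous and at most $z^2\sqrt{t/N}$. Hence such a $t$ exists for small $\delta$, and we may take $t\to0$ as $\delta\to0$.

Let $I$ be $\delta$-robust. At $\sigma=1+s$ we use the perturbation
$$\eta:=\big(\xi^s-(1+s)\xi\big)\mathbf 1_{\{sD\le\delta\}}.$$
It is a function of $\Pi_{U^\perp}Y=(1+s)\xi$. By Lemma A.2(c) we have $\|\eta\|\le\delta$ and $\mathbb P(sD>\delta)\le N^{-2}$. So Lemma 6.1 applies with $X=\xi^s$, $d=0$ and $p=N^{-2}$. Since $v=M/N^2\le1/N$, it gives
$$\mathcal E_\delta\ge s-\frac{z^2v}4-O(N^{-3/2}).$$
On the other hand, by (7.1),
$$\delta L_t=\frac sN\Big(N-M+\sqrt{(N-M)\log N}\Big)=s-\frac{z^2v}2+o(1/N).$$
Therefore
$$\Delta(\delta)\le\frac{z^2v}4+\delta L_t=s-\frac{z^2v}4+o(1/N).$$
Finally, $s-z^2v/4\ge z^2/(4N)$, so both error terms are negligible. ∎

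**7.2. Example.** In Example 2.2 we have $v(L)\sim L^{-2}$. Minimizing over $L$ gives
$$\mathcal E_\delta\sim3\Big(\frac{z\delta}4\Big)^{2/3}.$$
Thus a perturbation of the path of size $\delta\sigma$ in $L^2([0,1])$ forces an excess length of order $\delta^{2/3}$ on every procedure. If $\sigma$ were known, widening the interval by $\delta\sigma\|b\|$ on each side would suffice.

## Appendix A. Gaussian quadratic forms and a change of measure

We use two standard inequalities; see [2]. Harris' inequality states that two decreasing events in independent real random variables are nonnegatively correlated. Gaussian concentration states that an $r$-Lipschitz function $F$ of a standard normal vector satisfies
$$\mathbb P(F-\mathbb EF>x)\le e^{-x^2/(2r^2)},\qquad x>0.\tag{A.1}$$
Both extend to the countable families used here by finite dimensional approximation.

**A.1. Lemma.** *Let $W=\sum_kc_k(\beta_k^2-1)$, where $c$ is summable and nonzero. Then*
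$$\mathbb EW^2=2|c|^2,\qquad\mathbb EW^4\le15(\mathbb EW^2)^2,\qquad\mathbb E|W|\ge\frac{\|W\|_2}{\sqrt{15}},\qquad\mathbb P(W\le0)\ge\frac1{60}.$$

*Proof.* The second and fourth cumulants of $\beta_k^2$ are $2$ and $48$. This gives the first two claims, since $\mathbb EW^4=3(\mathbb EW^2)^2+48\sum_kc_k^4$. The third follows from Hölder's inequality $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$. For the last one, use
$$\tfrac12\mathbb E|W|=\mathbb EW^-\le\|W\|_2\,\mathbb P(W\le0)^{1/2}.\qquad∎$$

**A.2. Lemma.** *For $s,t>0$ put $s_k:=sw_k$ and $\rho:=s\sqrt M$, and define*
$$\xi^s:=\sum_k(1+s_k)\sqrt{\lambda_k}\beta_ke_k,\qquad Z:=\prod_k(1+s_k)e^{-(s_k+s_k^2/2)\beta_k^2},\qquad D^2:=t\sum_kw_k(1-w_k)\beta_k^2,$$
*with $D\ge0$.*

*(a) We have $\mathbb EZ=1$, and under the measure $Z\,d\mathbb P$ the variable $\xi^s$ has the law that $\xi$ has under $\mathbb P$.*

*(b) If $\rho\le1$, then $\mathbb E(Z-1)^2=2\rho^2+O(\rho^3)$ and $\mathbb E|Z-1|^3=O(\rho^3)$, with absolute constants.*

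*(c) We have $\|(1+s)\xi-\xi^s\|=sD$. Both $\mathbb ED$ and $\mathbb E[ZD]$ are at most $\sqrt{t(N-M)}$, and*
$$\mathbb P\big(D>\sqrt t(\sqrt{N-M}+x)\big)\le e^{-2x^2},\qquad x>0.$$

*Proof.* (a) Since $\sum_ks_k<\infty$, the product converges boundedly. Its $k$-th factor is the density of $\mathrm N(0,(1+s_k)^{-2})$ with respect to $\mathrm N(0,1)$. So under $Z\,d\mathbb P$ the variables $(1+s_k)\beta_k$ are independent and standard normal.

(b) For $j=0,\dots,4$ we have
$$\mathbb EZ^j=\prod_k(1+s_k)^j(1+2js_k+js_k^2)^{-1/2}=1+j(j-1)\rho^2+P(j)\sum_ks_k^3+O(\rho^4),$$
where $P$ is a fixed polynomial of degree three. Here we have expanded the logarithm and used $\sum_ks_k^2=\rho^2$. The case $j=2$ gives the first claim. The moment $\mathbb E(Z-1)^4$ is the fourth difference of this expression in $j$, and is therefore $O(\rho^4)$. The second claim follows.

(c) The identity holds because $\lambda_k(1-w_k)^2=tw_k(1-w_k)$. Under both $\mathbb P$ and $Z\,d\mathbb P$, each $\beta_k^2$ has mean at most one, so the two bounds follow from Jensen's inequality. Finally, $D$ is a $(\sqrt t/2)$-Lipschitz function of $(\beta_k)$, and (A.1) applies. ∎

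## Appendix B. The normal distribution function

Let $\Phi$ be the standard normal distribution function, and put $\Psi(x):=2\Phi(zx)-1$ for $x\in\mathbb R$. With $\psi:=\Psi'(1)>0$ we have
$$\Psi(1)=1-\alpha,\qquad\Psi'(x)=\psi e^{-z^2(x^2-1)/2}.$$

**B.1. Lemma.** *There is a constant $C$, depending only on $\alpha$, with the following properties.*

*(a) For all $x\in\mathbb R$ we have $\Psi(1+x)\ge1-\alpha+\psi\big(x-z^2x^2/2-C|x|^3\big)$.*

*(b) For random variables $F,Z\ge0$ with $\mathbb EZ=1$ we have*
$$\mathbb E\Psi(F)\le1-\alpha+\psi\Big(\mathbb E[ZF]-1+\frac{\mathbb E(Z-1)^2}{2z^2}+C\,\mathbb E|Z-1|^3\Big).$$

*Proof.* Part (a) is Taylor's formula, since $\Psi''(1)=-z^2\psi$ and $\Psi'''$ is bounded.

For (b), let $\Psi^*(y):=\sup_{x\ge0}(\Psi(x)-\psi xy)$ for $y\ge0$. Then $0\le\Psi^*\le1$. Near $y=1$ the maximizer is $x(y)=(1-2z^{-2}\log y)^{1/2}$, so $\Psi^*$ is smooth there, with derivative $-\psi x(y)$. Hence, for $C$ large enough and all $y\ge0$,
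$$\Psi^*(y)\le1-\alpha+\psi\Big(-y+\frac{(y-1)^2}{2z^2}+C|y-1|^3\Big).$$
Now take expectations in $\Psi(F)\le\psi ZF+\Psi^*(Z)$. ∎

## References

[1] J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*, Springer, 1976.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] A. Chakraborty, Y. Luo and R. F. Barber, Stability and accuracy trade-offs in statistical estimation, arXiv:2601.11701.

[4] P. Chao and E. Dobriban, Minimax statistical estimation under Wasserstein contamination, arXiv:2308.01853.

[5] L. Dou, Optimal HAR inference, *Quantitative Economics* 15 (2024), 1107–1149.

[6] N. García Trillos, A. Q. Jaffe and B. Sen, Wasserstein-Cramér-Rao theory of unbiased estimation, arXiv:2511.07414.

[7] A. Q. Jaffe, C. Yang, N. García Trillos and B. Sen, Optimal tradeoffs between variance and sensitivity, via Hellinger-Kantorovich geometry, arXiv:2610.35858.

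[8] L. Larsson, L. Maligranda, J. Pečarić and L.-E. Persson, *Multiplicative Inequalities of Carlson Type and Interpolation*, World Scientific, 2006.

[9] E. Lazarus, D. J. Lewis and J. H. Stock, The size-power tradeoff in HAR inference, *Econometrica* 89 (2021), 2497–2516.

[10] S. Mendelson, Geometric parameters of kernel machines, in: *Computational Learning Theory (COLT 2002)*, Springer, 2002, 29–43.

[11] U. K. Müller, A theory of robust long-run variance estimation, *Journal of Econometrics* 141 (2007), 1331–1352.

[12] J. W. Pratt, Length of confidence intervals, *Journal of the American Statistical Association* 56 (1961), 549–567.

[13] S. Tappe, Linear estimators for Gaussian random variables in Hilbert spaces, arXiv:2305.11083.
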